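# A SHARP DAMPING THRESHOLD FOR ESCAPING STRICT SADDLE POINTS WITH MULTI-BLOCK PALM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal algorithms are often damped in order to prove that they escape strict saddle points. We show that for the proximal alternating linearized minimization (PALM) algorithm, damping can turn a strict saddle into an attractor. With $p$ blocks and the standard proximal parameters, there is a dimension-free threshold $\alpha_p$ for the damping factor $\alpha$. If $\alpha>\alpha_p$, every strict saddle is unstable, and escape is almost sure for all but countably many such $\alpha$. If $\alpha<\alpha_p$, a nondegenerate strict saddle can attract a whole neighborhood. We prove that $\alpha_2=0$, that $2/9\le\alpha_p\le 1-1/(p+4)$ for $p\ge3$, and that $\alpha_p=1-\kappa/p+O(p^{-4/3})$, where $\kappa\approx5.1116$ is explicit. The constant comes from a sharp inequality between the length and the holonomy of loops in a noncompact Grassmannian. Damping each block inside the sweep removes the threshold.

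**Keywords.** Active manifold; Damping; Holonomy; Proximal alternating linearized minimization; Strict saddle points.

**2020 MSC.** 90C26, 65K05, 65F10, 53C17.

## 1. INTRODUCTION

A proximal map can send an open set into a set of measure zero. For this reason, saddle avoidance theorems in nonsmooth optimization commonly replace the iteration map by an average of that map and the identity. In a single-block method this is a harmless device. We study what it does to an alternating method.

The problem of interest has $p\ge2$ blocks:
$$\min_{x=(x_1,\dots,x_p)\in\mathbb R^n}\ f(x):=\sum_{i=1}^p r_i(x_i)+H(x).\tag{1.1}$$

**Assumption 1.1.**

(a) Each $r_i$ is proper, closed and $\rho_i$-weakly convex. The functions $r_i$ and $f$ are bounded below.

(b) $H$ is $C^2$, and $\|\nabla^2_{ii}H(x)\|\le L_i$ for all $x$ and $i$.

(c) The proximal parameters are constants $\mu_i>\max\{L_i,\rho_i\}$.

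Condition (c) combines the step size rule of Bolte, Sabach and Teboulle [1] with strong convexity of the subproblems. Let $T_i:\mathbb R^n\to\mathbb R^n$ replace the block $x_i$ by
$$\arg\min_y\Big\{r_i(y)+\langle\nabla_iH(x),y-x_i\rangle+\frac{\mu_i}{2}\|y-x_i\|^2\Big\}$$
and leave the other blocks unchanged. One sweep of PALM is $T=T_p\circ\dots\circ T_1$. The damped PALM algorithm of Fan, Wang and Han [5] iterates
$$T^{(\alpha)}:=(1-\alpha)I+\alpha T,\qquad\alpha\in(0,1).\tag{1.2}$$
Smaller $\alpha$ means stronger damping. We ask:

*How much damping can PALM tolerate before it stops escaping strict saddle points?*

For smooth problems, avoidance is known for block coordinate gradient descent [9, 14] and for alternating minimization [10]. These results involve no damping, so any Jacobian eigenvalue outside the unit disc suffices. Davis and Drusvyatskiy [4] treated damped single-block proximal methods. Their Jacobians have a *real* eigenvalue greater than one, and such an eigenvalue stays unstable under any damping. Fan, Wang and Han [5] obtain such an eigenvalue for PALM by a perturbation argument, which requires the $\mu_i$ to exceed a bound that depends on the saddle.

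Under (c) alone, the unstable eigenvalues need not be real and positive, and averaging may pull them into the unit disc. In numerical linear algebra it is classical that such extrapolation can make a divergent iteration converge; see [6, 8]. We know of no earlier result that determines how much damping it takes to do this to a $p$-block sweep at a saddle.

Our contributions are the following. First, we prove that there is a sharp threshold $\alpha_p$, independent of the block dimensions and of the strength of the coupling. Second, we show that $\alpha_2=0$, so the large regularization in [5] is unnecessary for two blocks. (The trapped run in [5, Section 4] concerns a single initial point.) For $p\ge3$ the threshold is positive. Third, and this is the main result,
$$\alpha_p=1-\frac{\kappa}{p}+O(p^{-4/3}),\qquad \kappa:=\min_{\theta>0}\frac{\theta(4\pi+\theta)}{4(1-\cos\theta)}\approx5.1116.\tag{1.3}$$
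In particular, every fixed damping factor fails once there are enough blocks. Finally, we show that damping each block as it is updated works for all $p$ and all $\alpha\in(0,1)$.

To prove (1.3), we follow the unstable subspace through one sweep. It traces a closed $p$-gon among the maximal negative subspaces of the Hessian. The side lengths force expansion, while the holonomy of the polygon produces the rotation that damping exploits. Comparing length with holonomy is the isoholonomic problem of Montgomery [11]. Sönnerborn [15] gives a sharp inequality for compact Grassmannians, and Byun [3] relates holonomy to area on special surfaces in their noncompact duals. We need a sharp inequality for all loops in the noncompact case, and we prove one in Theorem 3.1.

Section 2 collects the background. Section 3 proves the escape results, Section 4 constructs the attracting saddles, and Section 5 concludes.

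## 2. PRELIMINARIES

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. Singular values are denoted by $s_j(\cdot)$ and the spectral radius by $\operatorname{spr}(\cdot)$. We put $|B|=(B^*B)^{1/2}$.

**Definition 2.1** (Active Manifold [4])**.** Let $\bar y$ be a critical point of a closed weakly convex function $\phi$. A $C^2$ manifold $\mathcal M\ni\bar y$ is *active* if, near $\bar y$, the restriction $\phi|_{\mathcal M}$ is $C^2$ and the subgradients of $\phi$ at points outside $\mathcal M$ are bounded away from zero.

**Definition 2.2** (Strict Saddle [5])**.** Let $\bar x$ be a critical point of $f$. Suppose that for each $i$ the function $x_i\mapsto f(\bar x_1,\dots,x_i,\dots,\bar x_p)$ has an active manifold $\mathcal M_i$ at $\bar x_i$, and put $\mathcal M=\prod_i\mathcal M_i$. Then $\bar x$ is a *strict saddle* if the Hessian of $f|_{\mathcal M}$ at $\bar x$ has a negative eigenvalue.

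A map *escapes strict saddles almost surely* if the initial points whose orbits converge to some strict saddle form a Lebesgue null set.

**Theorem 2.1** (Derivative of the Proximal Map; [4, Theorem 2.3 and the proof of Theorem 3.1])**.** *Let $\phi$ be closed and $\rho$-weakly convex, with an active manifold $\mathcal M$ at a critical point $\bar y$, and let $\mu>\rho$. Let $S\succeq-\rho I$ be the Hessian of $\phi|_{\mathcal M}$ at $\bar y$, and let $\Pi$ be the orthogonal projection onto the tangent space. Then $\operatorname{prox}_{\phi/\mu}$ is $C^1$ near $\bar y$, with derivative $\mu(\mu I+S)^{-1}\Pi$ at $\bar y$.*

A fixed point of a map is *unstable* if the map is $C^1$ near it and the Jacobian there has spectral radius greater than one.

**Theorem 2.2** (Avoidance of Unstable Fixed Points; [12, Remark 2.9 and Theorem 2.14])**.** *Suppose that preimages of null sets under $F:\mathbb R^n\to\mathbb R^n$ are null. Then the points whose orbits converge to some unstable fixed point of $F$ form a null set.*

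By the area formula, the hypothesis holds if $F$ is locally Lipschitz and its Jacobian is nonsingular almost everywhere. It is preserved under composition.

We also need the indefinite unitary group. Put
$$\Gamma=\begin{pmatrix}I_k&0\\0&-I_m\end{pmatrix},\qquad[X,Y]_\Gamma=X^*\Gamma Y,\qquad X_0=\begin{pmatrix}I_k\\0\end{pmatrix},\qquad P(B)=\begin{pmatrix}0&B^*\\B&0\end{pmatrix},$$
where $B\in\mathbb C^{m\times k}$. The group $U(k,m)=\{g:g^*\Gamma g=\Gamma\}$ has Lie algebra $\mathfrak k\oplus\mathfrak p$. Here $\mathfrak k$ consists of the block diagonal skew-Hermitian matrices and $\mathfrak p$ consists of the matrices $P(B)$. The form $\operatorname{Re}\operatorname{tr}(XY)$ is nondegenerate on this algebra and makes $\mathfrak k$ and $\mathfrak p$ orthogonal.

The unitary elements of $U(k,m)$ are the block diagonal ones. Every $g\in U(k,m)$ has a polar decomposition $g=Ue^R$ with $U$ unitary and $R\in\mathfrak p$. Its blocks satisfy
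$$g_{11}^*g_{11}-g_{21}^*g_{21}=I=g_{11}g_{11}^*-g_{12}g_{12}^*,$$
so $g_{11}^{-1}$ and $g_{11}^{-1}g_{12}$ are contractions. Define
$$\Phi(g)=\operatorname{Re}\operatorname{tr}(I-g_{11}^{-1})\in[0,2k],\qquad D(g)=\sum_j|\log s_j(g)|.$$
If $g=\operatorname{diag}(\Omega,\Omega')$ is unitary, then $2\Phi(g)=\|I-\Omega\|_F^2$ and $D(g)=0$.

Finally, taking $\theta=2.17$ in (1.3) shows that $\kappa<5.15$. The definition of $\kappa$ also gives
$$\tfrac12(a^2-4\pi^2)\ge2\kappa(1-\cos a)\qquad\text{for all }a\ge2\pi.\tag{2.1}$$

## 3. THEORETICAL PROOF

### 3.1. Linearization of the Sweep

**Definition 3.1** (Block Pair)**.** A *$p$-block pair* $(Q,\Delta)$ consists of a real symmetric block matrix $Q=(Q_{ij})_{i,j=1}^p$ and a real symmetric matrix $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_p)$ such that
$$\Delta_i\succ0,\qquad\Delta_i\succ Q_{ii}.$$
Empty blocks are allowed. Let $J_i$ be the linear map that replaces $x_i$ by $x_i-\Delta_i^{-1}(Qx)_i$. The *sweep matrix* is $J=J_p\cdots J_1$. We call $(Q,\Delta)$ a *saddle pair* if $Q$ has a negative eigenvalue.

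If $A$ is the sum of $\Delta$ and the strictly lower block triangular part of $Q$, then
$$A(I-J)=Q.\tag{3.1}$$

**Lemma 3.1** (Jacobian at a Strict Saddle)**.** *Under Assumption 1.1, each $T_i$ fixes a strict saddle $\bar x$ and is $C^1$ near it. The tangent space of $\mathcal M$ is invariant under each $\nabla T_i(\bar x)$, and the restrictions to it are the maps $J_i$ of a saddle pair.*

*Proof.* Put $\phi_i=r_i+\langle\nabla_iH(\bar x),\cdot\rangle$. It differs from the partial function in Definition 2.2 by a $C^2$ function whose gradient vanishes at $\bar x_i$. Hence $\mathcal M_i$ is active for $\phi_i$. Let $S_i$ be the Hessian of $\phi_i|_{\mathcal M_i}$. The Hessian $Q$ of $f|_{\mathcal M}$ is $\operatorname{diag}(S_i)$ plus the compression of $\nabla^2H(\bar x)$ to the tangent space.

The $i$th block of $T_i(x)$ is
$$\operatorname{prox}_{\phi_i/\mu_i}\big(x_i-\mu_i^{-1}(\nabla_iH(x)-\nabla_iH(\bar x))\big).$$
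By Theorem 2.1, it is $C^1$ near $\bar x$. Its derivative along a tangent vector $v$ is $v_i-\Delta_i^{-1}(Qv)_i$, where $\Delta_i=\mu_iI+S_i$. Finally, $\Delta_i\succeq(\mu_i-\rho_i)I$ and $\Delta_i-Q_{ii}\succeq(\mu_i-L_i)I$. ∎

Write $q(x)=x^*Qx$ for complex vectors $x$. The increment $d=J_ix-x$ is supported on block $i$ and satisfies $x^*Qd=-d_i^*\Delta_id_i$. Therefore
$$q(x)-x^*QJ_ix=d_i^*\Delta_id_i\ge0,\qquad x^*QJ_ix-q(J_ix)=d_i^*(\Delta_i-Q_{ii})d_i\ge0.\tag{3.2}$$
Every $J_i$ fixes $\ker Q$ pointwise, so it acts on the quotient $V$ of the complexified space by $\ker Q$. The form $q$ is nondegenerate on $V$. The next lemma is the classical Ostrowski–Reich argument [13].

**Lemma 3.2** (Inertia)**.** *Let $Q$ have $k$ negative eigenvalues. Counted with multiplicity, $J$ has exactly $k$ eigenvalues $\lambda_1,\dots,\lambda_k$ outside the closed unit disc, and $q$ is negative definite on the corresponding invariant subspace of $V$. The eigenvalue $1$ has multiplicity $\dim\ker Q$. All other eigenvalues lie in the open unit disc.*

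*Proof.* By (3.2), $q(Jx)<q(x)$ unless all $p$ increments vanish, that is, unless $Qx=0$. So $J$ has no eigenvalue of modulus one on $V$.

For $x\neq0$ in the stable subspace, $q(J^tx)$ decreases strictly to $0$ as $t\to\infty$, so $q(x)>0$. For $x\ne0$ in the unstable subspace, $q(J^{-t}x)$ increases strictly to $0$, so $q(x)<0$. The two subspaces are complementary in $V$, so their dimensions are the two inertia indices of $q$. ∎

**Definition 3.2** (Damping Threshold)**.** With $\sup\emptyset=0$, set
$$\alpha_p:=\sup\{\alpha\in(0,1):\ \operatorname{spr}((1-\alpha)I+\alpha J)\le1\text{ for some $p$-block saddle pair}\}.$$

We will use the identity
$$|1-\alpha+\alpha\lambda|^2-1=\alpha\big(|\lambda|^2-1-(1-\alpha)|\lambda-1|^2\big).\tag{3.3}$$

### 3.2. The Sweep as a Closed Polygon

The following lemma separates the rotation of the unstable subspace from its expansion.

**Lemma 3.3** (Factorization)**.** *Consider a $p$-block saddle pair in which $Q$ has $k$ negative and $m$ positive eigenvalues. Put $E=\sum_{j=1}^k\log|\lambda_j|$. There are $B_1,\dots,B_p\in\mathbb C^{m\times k}$ such that $g=e^{P(B_1)}\cdots e^{P(B_p)}$ is unitary and*
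$$\sum_{i=1}^p\log\det\cosh|B_i|\le E,\qquad\sum_{j=1}^k\operatorname{Re}(1-\lambda_j^{-1})\le\Phi(g)+3E.$$

*Proof.* By Lemma 3.2, we can choose coordinates on $V$ in which $-q$ has matrix $\Gamma$ and the unstable subspace is the range of $X_0$. Put $X_i=J_iX_{i-1}$. Then $X_p=X_0\Lambda$, where $\Lambda$ has eigenvalues $\lambda_1,\dots,\lambda_k$. By (3.2), the matrix $[X_{i-1},X_i]_\Gamma$ is Hermitian and
$$[X_{i-1},X_{i-1}]_\Gamma\preceq[X_{i-1},X_i]_\Gamma\preceq[X_i,X_i]_\Gamma.\tag{3.4}$$

We construct $g_i\in U(k,m)$ and invertible matrices $F_i$ with $X_i=g_iX_0F_i$, starting from $g_0=I$ and $F_0=I$. Write
$$g_{i-1}^{-1}X_iF_{i-1}^{-1}=\begin{pmatrix}C\\Y\end{pmatrix}.$$
Then (3.4) says that $C$ is Hermitian and $I\preceq C\preceq C^2-Y^*Y$. Hence $Z=YC^{-1}$ has norm less than one. Let $B_i$ have the singular vectors of $Z$ and the singular values $\operatorname{artanh}s_j(Z)$. With $M_i=(\cosh|B_i|)^{-1}C$, we have
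$$\begin{pmatrix}C\\Y\end{pmatrix}=e^{P(B_i)}X_0M_i,\qquad M_i^*M_i=C^2-Y^*Y\succeq C\succeq I.$$
Set $g_i=g_{i-1}e^{P(B_i)}$ and $F_i=M_iF_{i-1}$.

Let $e_i=\log\det M_i=\log\det C-\log\det\cosh|B_i|$. Since $M_i^*M_i\succeq C$,
$$\log\det C\le2e_i,\qquad\text{and hence}\qquad\log\det\cosh|B_i|\le e_i.$$
The matrix $M_i^{-1}$ is a contraction, and
$$I-M_i^{-1}=(I-C^{-1})-M_i^{-1}\big(I-(\cosh|B_i|)^{-1}\big).$$
The inequality $1-1/t\le\log t$ now gives $\|I-M_i^{-1}\|_1\le3e_i$. Telescoping the product of contractions $F_p^{-1}=M_1^{-1}\cdots M_p^{-1}$ yields $\|I-F_p^{-1}\|_1\le3\sum_ie_i$.

Since $g_pX_0F_p=X_0\Lambda$, the matrix $g=g_p$ preserves the range of $X_0$. So $g=\operatorname{diag}(\Omega,\Omega')$ is unitary and $\Lambda=\Omega F_p$. Thus $\sum_ie_i=E$, and
$$\operatorname{Re}\operatorname{tr}(I-\Lambda^{-1})=\Phi(g)+\operatorname{Re}\operatorname{tr}\big((I-F_p^{-1})\Omega^{-1}\big)\le\Phi(g)+3E.\qquad∎$$

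### 3.3. A Sharp Holonomy Inequality

A path with $g'=gP(B(t))$ and $g(0)=I$ moves the range of $X_0$ by parallel transport, with speed $\|B(t)\|_F$. If $g(1)$ is unitary, the subspace returns to its starting position and $g(1)_{11}$ is its holonomy. We first treat the loops that arise as critical points of our variational problem.

**Lemma 3.4** (Critical Loops)**.** *Let $K\in\mathfrak k$ and $P=P(B)$. Suppose that $g=e^{K+P}e^{-K}=\operatorname{diag}(\Omega,\Omega')$ is unitary and that $K=\operatorname{diag}(\kappa(\Omega^{-1}-\Omega),0)$. Then $\|B\|_F^2\ge2\kappa\Phi(g)$.*

*Proof.* The unitary matrix $e^{K+P}=ge^K$ commutes with $K+P$ and with $\Gamma$. It therefore commutes with $\Gamma(K+P)\Gamma=K-P$, and so with $K$ and $P$. Both sides of the claimed inequality are additive over its eigenspaces. We may thus assume that $e^{K+P}=e^{\mathrm i\varphi}I$ with $\varphi\in(-\pi,\pi]$.

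Write $K=\operatorname{diag}(\mathrm iW,0)$, where $W$ is Hermitian with eigenvalues $h_j$. Then $\Omega=e^{\mathrm i(\varphi I-W)}$. The hypothesis on $K$ becomes $h_j=2\kappa\sin(h_j-\varphi)$, and we must prove
$$\|B\|_F^2\ge2\kappa\sum_j\big(1-\cos(h_j-\varphi)\big).\tag{3.5}$$
Conjugating $-\mathrm i(K+P)$ by $\operatorname{diag}(I,\mathrm iI)$ gives
$$N=\begin{pmatrix}W&-B^*\\B&0\end{pmatrix}.$$
Since $e^{\mathrm iN}=e^{\mathrm i\varphi}I$, the matrix $N$ is diagonalizable with eigenvalues in $\varphi+2\pi\mathbb Z$. Being real, these eigenvalues lie in the numerical range of the Hermitian part $\operatorname{diag}(W,0)$.

*Step 1: $N$ satisfies a cubic equation.* Let $x>0$ be an eigenvalue of $N$. Then $W$ has an eigenvalue $x+\theta$ with $\theta\ge0$. As $x\equiv\varphi\pmod{2\pi}$,
$$x=2\kappa\sin\theta-\theta\le10.3\min\{\theta,1\}-\theta\le9.3<3\pi.$$
In the same way, negative eigenvalues exceed $-3\pi$. So the spectrum of $N$ lies in $\{\varphi-2\pi,\varphi,\varphi+2\pi\}$, and $(N-\varphi I)^3=4\pi^2(N-\varphi I)$. The second block column of this identity reads
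$$\begin{aligned}\big(W^2-3\varphi W+(3\varphi^2-4\pi^2)I\big)B^*&=B^*BB^*,\\ BWB^*&=3\varphi BB^*-\varphi(\varphi^2-4\pi^2)I.\end{aligned}\tag{3.6}$$

*Step 2: reduction to dimension at most three.* If $B=0$, then every $h_j$ lies in $\varphi+2\pi\mathbb Z$ and (3.5) is trivial. Otherwise, take a unit vector $e$ with $BB^*e=\sigma e$ and $\sigma>0$, and put $v=B^*e$. By (3.6),
$$\big(W^2-3\varphi W+(3\varphi^2-4\pi^2-\sigma)I\big)v=0,\qquad Bv,\ BWv\in\mathbb Ce.\tag{3.7}$$
So $\operatorname{span}\{v,Wv\}\times\mathbb Ce$ is invariant under the Hermitian matrices $\operatorname{diag}(W,0)$, $P$ and $\Gamma$. The same is true of its orthogonal complement. By induction on the dimension, it suffices to prove (3.5) on this subspace, where $\|B\|_F^2=\sigma$.

*Step 3: the two cases.* Suppose first that $Wv=hv$. Then $N$ is a diagonalizable nonscalar $2\times2$ matrix. Its eigenvalues $x\ne x'$ satisfy $xx'=\sigma>0$ and $x+x'=h$. They have the same sign, so we may label them with $|x'|\ge|x|+2\pi$. Since $h-\varphi\equiv x\pmod{2\pi}$, inequality (2.1) gives
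$$\sigma\ge|x|(|x|+2\pi)\ge\tfrac12\big((|x|+2\pi)^2-4\pi^2\big)\ge2\kappa\big(1-\cos(h-\varphi)\big).$$

Suppose next that $v$ and $Wv$ are independent. Then $(0,e)$ is a cyclic vector for the $3\times3$ matrix $N$, so all three of $\varphi$ and $\varphi\pm2\pi$ are eigenvalues. By the numerical range bound, the eigenvalues of $W$ are $\varphi+a$ and $\varphi-a'$ with $a,a'\ge2\pi$. They are the roots of the quadratic in (3.7). Hence $a-a'=\varphi$ and $aa'=4\pi^2+\sigma-\varphi^2$, which gives
$$\sigma=\tfrac12(a^2-4\pi^2)+\tfrac12(a'^2-4\pi^2)+\tfrac12\varphi^2.$$
Two applications of (2.1) prove (3.5). ∎

We will need the inequality for paths that do not close up exactly, so we include a penalty for the endpoint.

**Theorem 3.1** (Holonomy Inequality)**.** *Let $u\in L^2([0,1],\mathfrak p)$, and let $g'=gu$ with $g(0)=I$. Then, for all $k$ and $m$,*
$$2\kappa\,\Phi(g(1))\le\frac12\int_0^1\|u\|_F^2\,dt+64\,D(g(1)).$$

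In particular, a loop of length $\ell$ and holonomy $\Omega$ satisfies $\ell^2\ge\kappa\|I-\Omega\|_F^2$.

*Proof.* For $\eta>0$, put
$$D_\eta(g)=\sum_j\Big(\sqrt{\eta^2+\log^2s_j(g)}-\eta\Big).$$
This is the trace of a smooth function of $g^*g$, so it is smooth, and $0\le D_\eta\le D$. Consider the functional
$$\mathcal I_\eta(u)=\frac12\int_0^1\|u\|_F^2\,dt-2\kappa\Phi(g(1))+64D_\eta(g(1)).$$
It suffices to prove that $\limsup_{\eta\to0}\inf\mathcal I_\eta\ge0$.

Since $\Phi$ is bounded, minimizing sequences are bounded in $L^2$. Weak convergence of $u$ implies uniform convergence of $g$, by the Gronwall inequality and the Arzelà–Ascoli theorem. So a minimizer $u$ exists. Let $g$ be its path and put $\bar g=g(1)$.

*Step 1: stationarity.* This computation is standard for problems of this type; compare [2]. Define $\xi\in\mathfrak k\oplus\mathfrak p$ by
$$\operatorname{Re}\operatorname{tr}(\xi Y)=\frac{d}{ds}\Big|_{s=0}(2\kappa\Phi-64D_\eta)(\bar ge^{sY}),\qquad Y\in\mathfrak k\oplus\mathfrak p,\tag{3.8}$$
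and put $\xi(t)=g(t)^{-1}\bar g\,\xi\,\bar g^{-1}g(t)$. A variation $\delta u$ changes the endpoint, to first order, by $\int_0^1 g(t)\,\delta u\,g(t)^{-1}\bar g\,dt$. Stationarity therefore says that $u(t)$ is the $\mathfrak p$-component of $\xi(t)$.

It follows that $\xi'=\xi u-u\xi$ lies in $\mathfrak p$. So the $\mathfrak k$-component $K$ of $\xi(t)$ is constant, and $u'=Ku-uK$. With $P=u(0)$, we get
$$u(t)=e^{tK}Pe^{-tK},\qquad g(t)=e^{t(K+P)}e^{-tK}.$$
Direct differentiation gives
$$\frac{d}{ds}\Big|_{s=0}\Phi(\bar ge^{sY})=\operatorname{Re}\operatorname{tr}\big((Y_{11}+\bar g_{11}^{-1}\bar g_{12}Y_{21})\,\bar g_{11}^{-1}\big).\tag{3.9}$$
Directions $Y\in\mathfrak k$ do not change $D_\eta$. Using them in (3.8), we find
$$K=\operatorname{diag}\big(\kappa(\bar g_{11}^{-1}-(\bar g_{11}^{-1})^*),\,0\big),\qquad\|K\|\le2\kappa.\tag{3.10}$$

*Step 2: the minimizer nearly closes up.* Write $\bar g=Ue^R$ in polar form and put $r=\|R\|$. We claim that $r\le\eta$.

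Assume $r>0$. Since $\Gamma R\Gamma=-R$, there is a unit vector $y$ with $Ry=ry$, and then $R\Gamma y=-r\Gamma y$. The matrix $Y=yy^*-\Gamma yy^*\Gamma$ lies in $\mathfrak p$, commutes with $R$, and has $\|Y_{21}\|_1=1$. For this $Y$ the derivative (3.9) is at most $1$, while the derivative of $D_\eta$ is $2r/\sqrt{\eta^2+r^2}$. The left side of (3.8) equals $2y^*u(1)y$. Hence
$$y^*u(1)y\le\kappa-\frac{64r}{\sqrt{\eta^2+r^2}}.\tag{3.11}$$

For a lower bound, let $w(t)=g(t)^*Uy$. Then $w'=uw$, $\|w(0)\|=1$ and $w(1)=e^ry$. Put
$$\hat w=w/\|w\|,\qquad\gamma=\hat w^*u\hat w=(\log\|w\|)',\qquad v=(u-\gamma I)\hat w.$$
Differentiating and using (3.10), we obtain
$$\gamma'=2\|v\|^2+\hat w^*Kv-v^*K\hat w\ge2\|v\|^2-4\kappa\|v\|\ge-2\kappa^2.$$
So $\gamma(1)\ge\gamma(t)-2\kappa^2(1-t)$. Integrating over $t$ gives $y^*u(1)y=\gamma(1)\ge r-\kappa^2$. Together with (3.11),
$$\frac{64r}{\sqrt{\eta^2+r^2}}\le\kappa+\kappa^2<32,$$
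which proves the claim.

*Step 3: the limit.* Since $\mathcal I_\eta(u)\le\mathcal I_\eta(0)=0$, the matrices $P$ stay bounded as $\eta\to0$. So do the matrices $K$. Pass to a convergent subsequence. By Step 2 and (3.10), the limit $(K,P(B))$ satisfies the hypotheses of Lemma 3.4. Since $D_\eta\ge0$, along this subsequence
$$\liminf\ \min\mathcal I_\eta\ \ge\ \|B\|_F^2-2\kappa\Phi\big(e^{K+P(B)}e^{-K}\big)\ \ge\ 0.\qquad∎$$

Lemma 3.3 controls $\log\cosh s_j(B_i)$, whereas Theorem 3.1 involves $s_j(B_i)^2$. These are comparable only for small singular values. We remove the large ones by a perturbation of low rank.

**Proposition 3.1** (Holonomy of Polygons)**.** *Suppose that $g=e^{P(B_1)}\cdots e^{P(B_p)}$ is unitary and $\sum_i\log\det\cosh|B_i|\le E$. Then*
$$\text{(i)}\quad\Phi(g)\le\frac{p+500p^{2/3}}{\kappa}\,E,\qquad\qquad\text{(ii)}\quad\Phi(g)\le pE.$$

*Proof.* (i) Let $\delta=p^{-1/6}$. Form $\tilde B_i$ from $B_i$ by replacing the singular values above $\delta$ with zero, and let $\nu$ be the total number replaced. From $\log\cosh s\ge s^2/2-s^4/12$ we get $s^2\le2(1+\delta^2)\log\cosh s$ on $[0,\delta]$. Therefore
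$$\ell^2:=p\sum_i\|\tilde B_i\|_F^2\le2(1+\delta^2)pE,\qquad\nu\le\frac{E}{\log\cosh\delta}\le\frac{4E}{\delta^2}.$$

Put $\tilde g=e^{P(\tilde B_1)}\cdots e^{P(\tilde B_p)}$. Then $\operatorname{rank}(g-\tilde g)\le2\nu$. The matrix $g_{11}^{-1}-\tilde g_{11}^{-1}$ has rank at most $2\nu$ and norm at most $2$, so $\Phi(g)\le\Phi(\tilde g)+4\nu$.

Moreover, $\tilde g$ is isometric on a subspace of codimension at most $2\nu$. So at most $4\nu$ of its singular values differ from $1$. By Horn's majorization for singular values of products [7, Theorem 3.3.4], the Euclidean norm of the vector $(\log s_j(\cdot))_j$ is subadditive under matrix multiplication. For $\tilde g$ this norm is thus at most $\sum_i\sqrt2\|\tilde B_i\|_F\le\sqrt2\,\ell$. By the Cauchy–Schwarz inequality,
$$D(\tilde g)\le\sqrt{8\nu}\,\ell\le12\sqrt p\,E/\delta.$$

Apply Theorem 3.1 with $u=pP(\tilde B_i)$ on $[(i-1)/p,i/p)$. This gives
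$$2\kappa\Phi(g)\le\ell^2+64D(\tilde g)+8\kappa\nu\le\Big(2p+2\delta^2p+\frac{768\sqrt p}{\delta}+\frac{32\kappa}{\delta^2}\Big)E\le(2p+1000p^{2/3})E.$$

(ii) Let $g_i$ be the product of the first $i$ factors. We use the Potapov–Ginzburg transform
$$\Psi_i=\begin{pmatrix}I\\(g_i)_{21}\end{pmatrix}(g_i)_{11}^{-1},\qquad\Psi_i^*\Psi_i=I.$$
The identity $[g_{i-1}X_0,g_iX_0]_\Gamma=\cosh|B_i|$ is equivalent to $\Psi_{i-1}^*N\Psi_i=I$, where $N=\operatorname{diag}(\cosh|B_i|,I)\succeq I$. Put $S=(\Psi_i+\Psi_{i-1})/2$ and $R=(\Psi_i-\Psi_{i-1})/2$. Then
$$S^*S=I-R^*R,\qquad S^*NS=I+R^*NR\succeq I+R^*R.$$
By eigenvalue interlacing, $\det(S^*NS)\le\det N\cdot\det(S^*S)$. Hence
$$\log\det N\ge\log\det(I+R^*R)-\log\det(I-R^*R)\ge2\|R\|_F^2.$$
That is, $\|\Psi_i-\Psi_{i-1}\|_F^2\le2\log\det\cosh|B_i|$. The triangle and Cauchy–Schwarz inequalities now give $2\Phi(g)=\|\Psi_p-\Psi_0\|_F^2\le2pE$. ∎

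### 3.4. The Damping Threshold

**Theorem 3.2** (Instability Survives Light Damping)**.** *Let $c_p=3+\min\{p,\ (p+500p^{2/3})/\kappa\}$. The unstable eigenvalues of every $p$-block saddle pair satisfy*
$$\sum_j\operatorname{Re}(1-\lambda_j^{-1})\le c_p\sum_j\log|\lambda_j|.\tag{3.12}$$
*Consequently, $\operatorname{spr}((1-\alpha)I+\alpha J)>1$ whenever $0<1-\alpha\le1/(c_p+1)$.*

*Proof.* Inequality (3.12) follows from Lemma 3.3 and Proposition 3.1. So some unstable eigenvalue $\lambda$ satisfies $\operatorname{Re}(1-h)\le c_p\log(1/s)$, where $h=1/\lambda$ and $s=|h|<1$.

Suppose that $|1-\alpha+\alpha\lambda|\le1$, and put $\beta=1-\alpha$. By (3.3),
$$1-s^2\le\beta|1-h|^2.$$
Since $|1-h|\le1+s$, this implies $(1+\beta)s\ge1-\beta$. Since $|1-h|^2=2\operatorname{Re}(1-h)-(1-s^2)$, it also implies
$$(1+\beta)(1-s^2)\le2\beta c_p\log(1/s)<\beta c_p\,\frac{1-s^2}{s}.$$
Thus $\beta c_p>(1+\beta)s\ge1-\beta$, that is, $\beta>1/(c_p+1)$. ∎

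We can now assemble the main theorem. The lower bounds on $\alpha_p$ come from Section 4.

**Theorem 3.3** (Sharp Damping Threshold)**.** *Let $p\ge2$.*

*(i) Under Assumption 1.1, every strict saddle is an unstable fixed point of $T^{(\alpha)}$ for every $\alpha\in(\alpha_p,1)$. For all such $\alpha$ outside a countable set depending on the problem and the $\mu_i$, damped PALM escapes strict saddles almost surely.*

*(ii) For every $\alpha\in(0,\alpha_p)$, some $p$-block problem satisfying Assumption 1.1 has a strict saddle with nonsingular Hessian to which damped PALM converges linearly from all nearby points.*

*(iii) We have $\alpha_2=0$, and*
$$\frac29\le\alpha_p\le1-\frac1{p+4}\quad(p\ge3),\qquad\alpha_p=1-\frac\kappa p+O(p^{-4/3})\quad(p\to\infty).$$

*Proof.* (i) Instability follows from Lemma 3.1 and Definition 3.2.

The map $T$ is locally Lipschitz. Let $Z_\alpha$ be the set of points $x$ at which $T$ is differentiable and $(1-\alpha)I+\alpha\nabla T(x)$ is singular. Each point lies in at most $n$ of these sets. In any ball, their measures therefore sum to at most $n$ times the volume of the ball. So $Z_\alpha$ is null for all but countably many $\alpha$, and Theorem 2.2 applies.

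(ii) Choose $\alpha'>\alpha$ and a saddle pair with $\operatorname{spr}((1-\alpha')I+\alpha'J)\le1$. By (3.3), its $k$ unstable eigenvalues satisfy $|1-\alpha+\alpha\lambda_j|<1$.

Replace $Q$ by $Q+\varepsilon I$ with $\varepsilon>0$ small. We still have a saddle pair with $k$ negative eigenvalues, the strict inequalities persist, and $Q$ is now nonsingular. By Lemma 3.2, the remaining eigenvalues of $J$ lie in the open unit disc. Hence $\operatorname{spr}((1-\alpha)I+\alpha J)<1$. Fill any empty block with an uncoupled scalar block having $Q_{ii}=1$ and $\Delta_i=2$.

A linear change of variables within the blocks replaces $J$ by a similar matrix, so we may assume that $\Delta_i-Q_{ii}=I$. Define
$$H(x)=\sum_{i<j}x_i^\top Q_{ij}x_j,\qquad r_i(x_i)=\tfrac12x_i^\top Q_{ii}x_i+\iota_{\{\|x_i\|\le1\}},\qquad\mu_i=1,$$
where $\iota$ denotes the indicator function. We can take $L_i=0$, and $\rho_i<1$ because $I+Q_{ii}\succ0$. So Assumption 1.1 holds. Near the origin, $f(x)=\frac12x^\top Qx$ and $T(x)=Jx$. The origin is the required saddle.

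(iii) For $p=2$ we use the scaling from Young's theory of consistent orderings [16]. By (3.1), $A(s^2I-J)=(s^2-1)A+Q$. For $s>0$ this matrix is similar, through $\operatorname{diag}(I,sI)$, to
$$\begin{pmatrix}(s^2-1)\Delta_1+Q_{11}&sQ_{12}\\sQ_{21}&(s^2-1)\Delta_2+Q_{22}\end{pmatrix}.$$
This symmetric matrix equals $Q$ at $s=1$ and is positive definite for large $s$. So it is singular for some $s>1$. Then $J$ has the real eigenvalue $s^2>1$, and hence $\alpha_2=0$.

Theorem 3.2 gives $1-\alpha_p\ge1/(c_p+1)$. This is at least $1/(p+4)$ and at least $\kappa/p-O(p^{-4/3})$. Propositions 4.1 and 4.2 give the opposite bounds. ∎

**Remark 3.1** (Large Regularization)**.** Part (ii) is consistent with [5], where the $\mu_i$ are large. In fact, $\mu_i>\rho_i+\|\nabla^2H(\bar x)\|$ makes $\bar x$ unstable for every $\alpha$, however weak the negative curvature is. Under this condition $A+A^\top\succ0$. If $Jv=\lambda v$ with $|\lambda|>1$, then $q(v)<0$, and (3.1) gives $1/(1-\lambda)=v^*Av/q(v)$. Hence $\operatorname{Re}\lambda>1$. The price is that the step sizes now depend on the full Hessian of $H$, and not only on its diagonal blocks.

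### 3.5. Damping Inside the Sweep

Moving the damping avoids this price.

**Theorem 3.4** (Blockwise Damping)**.** *Under Assumption 1.1, for every $p$ and every $\alpha\in(0,1)$, the map*
$$F=\big((1-\alpha)I+\alpha T_p\big)\circ\dots\circ\big((1-\alpha)I+\alpha T_1\big)$$
*escapes strict saddles almost surely.*

*Proof.* By Lemma 3.1, the Jacobian of $F$ at a strict saddle restricts on the tangent space to the sweep matrix of $(Q,\Delta/\alpha)$. This is again a saddle pair, so the saddle is unstable by Lemma 3.2.

Suppose that $T_i$ is differentiable at $x$ and that $(1-\alpha)v+\alpha\nabla T_i(x)v=0$. Then $v_j=0$ for $j\ne i$, and $w:=(\nabla T_i(x)v)_i$ equals $-\frac{1-\alpha}{\alpha}v_i$. Monotonicity of the proximal map gives
$$\big\langle w,\ (I-\mu_i^{-1}\nabla^2_{ii}H(x))v_i\big\rangle\ge0.$$
Since $\mu_i>L_i$, this forces $v_i=0$. Each factor of $F$ is thus locally Lipschitz with a nonsingular Jacobian almost everywhere, and Theorem 2.2 applies. ∎

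## 4. EXAMPLES: VERIFYING THE SHARPNESS OF THE THRESHOLD

In both constructions the blocks are scalars and $Q_{ii}=1$. We compute with $\Delta=I$, which corresponds to exact coordinate minimization, and then pass to the block pair $(Q,(1+\varepsilon)I)$. Each $Q$ has exactly two negative eigenvalues. By continuity and Lemma 3.2, we get $\alpha_p\ge\alpha$ as soon as the exact sweep has two eigenvalues, counted with multiplicity, such that
$$|\lambda|>1>|1-\alpha+\alpha\lambda|.\tag{4.1}$$

### 4.1. Three Blocks

**Proposition 4.1.** *For all $p\ge3$, we have $\alpha_p\ge2/9$.*

*Proof.* The matrix
$$Q=\begin{pmatrix}1&4&4\\4&1&4\\4&4&1\end{pmatrix}\qquad\text{has the exact sweep}\qquad J=\begin{pmatrix}0&-4&-4\\0&16&12\\0&-48&-32\end{pmatrix}.$$
The eigenvalues of $Q$ are $9,-3,-3$, and those of $J$ are $0,-8,-8$. So (4.1) holds for $0<\alpha<2/9$. For $p>3$, add empty blocks. ∎

The undamped sweep leaves this saddle quickly, but it jumps to the opposite side each time. Averaging the two sides brings the iterate back.

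The same matrix occurs in regularized rank-one tensor approximation. Let
$$f(x,y,z)=\tfrac12\|\mathcal A-x\otimes y\otimes z\|_F^2+\tfrac12\big(\|x\|^2+\|y\|^2+\|z\|^2\big),\qquad x,y,z\in\mathbb R^2,$$
where the nonzero entries of $\mathcal A$ are $a_{111}=2$ and $a_{122}=a_{212}=a_{221}=-8$. The point $x=y=z=(1,0)$ is critical. Its Hessian is $2I$ in the first coordinates and $2Q$ in the second coordinates, with no mixed terms. Alternating least squares, damped as in (1.2) with any $\alpha<2/9$, therefore converges to this strict saddle from all nearby points.

### 4.2. Many Blocks

**Proposition 4.2.** *As $p\to\infty$, we have $1-\alpha_p\le\kappa/p+O(p^{-2})$.*

*Proof.* For $p\ge3$ and $\tau>0$, put
$$Q_{ij}=q_{i-j},\qquad q_j=1+\tau-\tau\cos(2\pi j/p).$$
This circulant matrix has unit diagonal, one positive eigenvalue and two negative eigenvalues. It is the Lorentzian Gram matrix of the vertices of a regular $p$-gon in the hyperbolic plane.

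The successive values produced by exact coordinate minimization obey the recurrence $\sum_{j=0}^{p-1}q_jy_{t-j}=0$. So if $\sum_{j=0}^{p-1}q_jz^{-j}=0$, then $(z,z^2,\dots,z^p)$ is an eigenvector of the sweep with eigenvalue $z^p$. With $c=\cos(2\pi/p)$ and $\gamma=\tau(1-c)$, summing the geometric series gives, for $|z|>1$,
$$\sum_{j=0}^{p-1}q_jz^{-j}=\frac{z(1-z^{-p})\big(z^2-(2c-\gamma)z+1+\gamma\big)}{(z-1)(z^2-2cz+1)}.\tag{4.2}$$

Let $\theta$ attain the minimum in (1.3). It is not a multiple of $\pi$, since $5\pi^2/8>\kappa$. Take $p$ large enough that $\omega=(2\pi+\theta)/p<\pi$, and let $s$ be the positive root of
$$s^2+2s\cos\omega=1+2c.$$
Then $s>1$, because $\cos\omega<c$. Choose $\tau$ so that $\gamma=s^2-1$. The quadratic in the numerator of (4.2) then has the roots $se^{\pm\mathrm i\omega}$. So the sweep has the two distinct eigenvalues $\lambda=s^pe^{\mathrm i\theta}$ and $\bar\lambda$.

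Taylor expansion gives $s=1+\theta(4\pi+\theta)/(4p^2)+O(p^{-4})$. Therefore
$$\frac{|\lambda|^2-1}{|\lambda-1|^2}=\frac{\theta(4\pi+\theta)}{4p(1-\cos\theta)}+O(p^{-2})=\frac\kappa p+O(p^{-2}).$$
By (3.3), condition (4.1) holds whenever $1-\alpha$ exceeds this ratio. ∎

The construction is effective for moderate $p$. Taking $p=10$ and $\theta=2.4$ gives $|\lambda|\approx2.50$ and $|1+\lambda|/2\approx0.95$. So the choice $\alpha=1/2$ already fails with ten blocks.

Proposition 4.2 also shows that the constant $\kappa$ in Theorem 3.1 is optimal. A larger constant would improve the leading term in Theorem 3.2 and contradict these examples.

## 5. CONCLUSION

With the standard proximal parameters, whether damped PALM escapes strict saddles on every problem depends on the damping factor and the number of blocks. With two blocks, strict saddles stay unstable under any damping. With $p$ blocks, the weight $1-\alpha$ on the old iterate can be as large as $(\kappa+o(1))/p$ and no larger. Any weight below $1/(p+4)$ keeps all strict saddles unstable, and damping inside the sweep needs no restriction.

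These results exclude strict saddles as limits; they do not assert that the iterates converge. We have not treated proximal parameters that vary with the iteration, and we have not determined $\alpha_p$ exactly for any $p\ge3$. In particular, we do not know whether $\alpha_3=2/9$.
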